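# Two-Machine Flow Shops and Maximum Cumulative Cost with Two-Dimensional Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of sequencing $n$ precedence-constrained jobs, with integer costs of either sign, so that the largest cumulative cost is as small as possible. An equivalent problem is to minimize the makespan of a two-machine flow shop whose job sequence must respect a partial order. Both problems have been solvable for series-parallel orders since the late 1970s. We solve them exactly for all two-dimensional orders. Our algorithm performs $n^{O(1+\log\omega)}$ arithmetic operations, where $\omega\leqslant n$ is the width of the order, regardless of the size of the costs. The same algorithm is pseudopolynomial, which gives the flow shop problem a fully polynomial-time approximation scheme on two-dimensional orders. The directed cutwidth of an unweighted planar $st$-graph can therefore be computed in polynomial time. The main step is a structural result on the minimal configurations from which the cumulative cost can be lowered. In dimension three, both sequencing problems are strongly NP-hard. Whether dimension two admits a polynomial-time algorithm for costs written in binary remains open.

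*Key words:* scheduling; flow shop; maximum cumulative cost; partial order; dimension; cutwidth; quasi-polynomial algorithm

## 1. Introduction.

A set $N=\{1,\dots,n\}$ of jobs is to be arranged in a sequence that respects a partial order $P$. Job $j$ has an integer cost $c_j$, which is positive if the job consumes a resource and negative if it releases some. The *peak* of a sequence $j_1,\dots,j_n$ is

$$\max_{0\leqslant k\leqslant n}\ (c_{j_1}+\dots+c_{j_k}),$$

and the *maximum cumulative cost problem* asks for a feasible sequence of smallest peak. For general partial orders it is NP-hard (Garey and Johnson [9, Problem SS7]).

The problem has two other familiar forms. One is Johnson's two-machine flow shop [11] with precedence constraints. As in Sidney [23] and Monma [16], this means that both machines process the jobs in one common order, which must respect $P$. The other is directed cutwidth, in which the nodes of an acyclic digraph are to be ordered topologically so that little arc weight leaves any prefix. When arcs represent intermediate results, this is the problem of running a computation in the least memory.

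The classical theory of sequencing with precedence constraints treats these objectives alongside the weighted sum of completion times. Polynomial-time algorithms for series-parallel orders were found by Lawler [15] for weighted completion time, by Abdel-Wahab and Kameda [1] for cumulative cost, and by Sidney [23] and Monma [16] for the flow shop. Monma and Sidney [17] placed them in a common framework.

For weighted completion time, the boundary of tractability later moved to the much larger class of two-dimensional orders. Correa and Schulz [8] found a vertex cover relaxation whose graph is bipartite exactly for these orders. They conjectured that the relaxation is exact, and Ambühl and Mastrolilli [2] proved it. That approach needs an objective that is linear in the pairwise ordering variables, which the peak is not. The question left is whether dimension two also helps with the bottleneck objectives of the classical theory.

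Several special cases are understood. Rafiey et al. [22] gave a polynomial-time algorithm for orders given by bipartite permutation graphs, where the jobs on the lower level consume the resource and those on the upper level release it. These orders are two-dimensional. Kayaaslan et al. [13] and Bodlaender et al. [5] treated memory and cutwidth on series-parallel digraphs, and Jin et al. [10] developed dominance and substitution rules for general digraphs. Dynamic programming over initial sets takes time $n^{O(\omega)}$, where the *width* $\omega$ is the largest number of pairwise incomparable jobs. For arbitrary two-dimensional orders, we know of no earlier polynomial-time algorithm even when all costs are $\pm1$.

We show that the maximum cumulative cost problem on two-dimensional orders can be solved with $n^{O(1+\log\omega)}$ arithmetic operations, and in time polynomial in $n$ and $W:=\sum_j|c_j|$. In §2, we represent initial sets by staircases in a grid. In §3, we study the minimal pieces of staircase on which the cost can be lowered within a given allowance, which we call *primes*. Exponentially many staircases may join two points, but we prove that few of them are prime. In §4, we compute all primes and derive an optimal sequence from them. In §5, we transfer the result to flow shops and planar $st$-graphs and prove strong NP-hardness in dimension three. We do not obtain a polynomial bound for costs written in binary. Our result does imply that this case is not NP-hard unless every problem in NP can be solved in quasi-polynomial time.

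## 2. Definitions and preliminaries.

For $S\subseteq N$, let $c(S):=\sum_{j\in S}c_j$. A set is *initial* if it contains all predecessors of its members. An initial set is *$H$-reachable* if it has a feasible ordering with peak at most $H$. A cheapest initial set between two given nested initial sets can be found by one minimum cut computation (Picard [20]), and hence in strongly polynomial time.

Our first lemma holds for every partial order. It is a standard uncrossing argument; see Bienstock and Seymour [4] and Brightwell and Winkler [6], as well as [10, 13] for its use in scheduling. We include the short proof.

**LEMMA 2.1.** (i) *Let $J$ be $H$-reachable, let $I\subseteq J$ be initial, and let $J^*$ be a cheapest initial set with $I\subseteq J^*\subseteq J$. Every feasible ordering of $J$ with peak at most $H$ induces such an ordering of $J^*$.*

(ii) *Let $\varnothing=I_0,I_1,\dots,I_k$ be initial sets of cost at most $H$, with consecutive sets differing in at most one element. Then one can find, in time polynomial in $n$ and $k$, an initial set $J\supseteq I_k$ with $c(J)\leqslant c(I_k)$ and a feasible ordering of $J$ with peak at most $H$.*

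PROOF. (i) If $X$ is a prefix of the ordering, then $X\cup J^*$ is an initial set between $I$ and $J$. Therefore $c(X\cap J^*)=c(X)+c(J^*)-c(X\cup J^*)\leqslant c(X)\leqslant H$.

(ii) Start with $J_0=\varnothing$. Suppose that $J_t\supseteq I_t$ is $H$-reachable and $c(J_t)\leqslant c(I_t)$, and let $J':=J_t\cup I_{t+1}$. If $J'\neq J_t$, then $J'$ and $I_{t+1}$ arise from $J_t$ and $I_t$ by adding the same element, so $c(J')\leqslant c(I_{t+1})\leqslant H$. In either case $J'$ is $H$-reachable. Let $J_{t+1}$ be a cheapest initial set between $I_{t+1}$ and $J'$, and apply (i). $\square$

We call $P$ *two-dimensional* if it is the intersection of two linear orders. Such a pair can be found in polynomial time (Pnueli et al. [21]). Let $x_j$ and $y_j$ be the ranks of job $j$ in the two orders. We call the elements of $\{1,\dots,n\}^2$ *cells*, order them componentwise, and identify job $j$ with the cell $(x_j,y_j)$. All other cells get cost zero.

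A feasible sequence of the cells induces a feasible sequence of the jobs with the same peak. Conversely, a feasible sequence of the jobs extends to the cells: insert the missing predecessors of each job just before it, and append the cells that remain. It therefore suffices to sequence the cells.

To break ties, we give each cell $z$ the new cost $\hat c_z:=(n^2+1)c_z+1$. Every nonempty set $S$ of cells then has $\hat c(S)\neq0$. Moreover, $c(S)=\lfloor \hat c(S)/(n^2+1)\rfloor$, so a sequence that is optimal for $\hat c$ is optimal for $c$. We work with $\hat c$ until the end of §4.

A point $(x,y)\in\{0,\dots,n\}^2$, and in particular a cell, has *position* $x-y$ and *height* $x+y$. A *staircase* is a sequence of points in which each step increases $x$ by one or decreases $y$ by one. Its positions form an interval $[a,b]$ of integers, and its *length* is $b-a$. We describe a staircase $Q$ by its heights $Q(a),\dots,Q(b)$, so each step *rises* or *falls* by one. All heights at a given position have the same parity. The restriction $Q[i,j]$ to a subinterval is a *segment* of $Q$, and it is *proper* if $[i,j]\neq[a,b]$.

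Staircases with the same two ends are ordered pointwise. We write $Q<Q'$ if $Q\leqslant Q'$ and $Q\neq Q'$. The pointwise maximum $Q\vee Q'$ and minimum $Q\wedge Q'$ are again staircases. The *box* of a staircase from $(x_1,y_1)$ to $(x_2,y_2)$ consists of the cells $(x,y)$ with $x_1<x\leqslant x_2$ and $y_2<y\leqslant y_1$. A cell at position $i$ is *under* $Q$ if its height is at most $Q(i)$. Taking the cells of the box under $Q$ gives an order-preserving bijection between the staircases with these ends and the initial sets of the box.

The *cost* $f(Q)$ of a staircase on $[a,b]$ is the total cost of all cells under $Q$ at positions strictly between $a$ and $b$. If a segment is replaced by another one with the same ends, the costs of the segment and of the whole staircase change by the same amount. For staircases with the same ends, we have

$$f(Q\vee Q')+f(Q\wedge Q')=f(Q)+f(Q'),\tag{1}$$

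$$f(Q)\neq f(Q')\quad\text{whenever } Q<Q'.\tag{2}$$

A *flip* changes a staircase into another by altering the height at one interior position by two. A *walk* is a sequence of staircases in which consecutive members are equal or differ by a flip. Its *level* is the largest cost of a member. A walk is *monotone* if it is increasing or decreasing in the pointwise order, with repetitions allowed. Let $Q_\bot$ and $Q_\top$ be the lowest and highest staircases from $(0,n)$ to $(n,0)$. Our task is to find an increasing walk of smallest level from $Q_\bot$ to $Q_\top$.

In this form, the problem is a directed relative of the homotopy height problem, in which a planar region is swept by short curves; see [6], Chambers et al. [7], and Ophelders and Parsa [19].

The *forward barrier* $\beta^+(Q)$ is the least $s\geqslant0$ for which an increasing walk of level at most $f(Q)+s$ leads from $Q$ to a cheaper staircase. It is infinite if there is no such $s$. The *backward barrier* $\beta^-(Q)$ is defined with decreasing walks, and the *barrier* of $Q$ is $\beta(Q):=\min\{\beta^+(Q),\beta^-(Q)\}$. The barrier of a staircase is at most that of any of its segments.

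A *forward block* for $Q$ is a walk $Q=Q_0<Q_1<\dots<Q_k$ with $k\geqslant1$ such that

$$f(Y)\geqslant f(Q_0)\quad\text{for all } Y \text{ with } Q_0\leqslant Y\leqslant Q_{k-1},\tag{3a}$$

$$f(Y)\geqslant f(Q_k)\quad\text{for all } Y \text{ with } Q_0\leqslant Y\leqslant Q_k.\tag{3b}$$

By (2), equality holds only for $Y=Q_0$ and $Y=Q_k$, respectively. In particular, $f(Q_k)<f(Q_0)$. *Backward blocks* are defined by reversing the order on staircases. Blocks are akin to the minimal profitable sets of Rafiey et al. [22]. Our lemmas on staircases are symmetric under exchanging up with down and left with right, and we prove only one version of each.

**LEMMA 2.2.** *Consider a walk of level at most $f(Q)+s$ from $Q$ to a staircase $Q'\neq Q$ with $f(Q')\leqslant f(Q)$.*

(i) *There is a monotone walk of level at most $f(Q)+s$ from $Q$ to a cheaper staircase. Thus $\beta(Q)\leqslant s$.*

(ii) *If the given walk is increasing (decreasing), then $Q$ has a forward (backward) block of level at most $f(Q)+s$.*

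*Both can be found in time polynomial in $n$ and the length of the walk.*

PROOF. Let the walk be $Y_0,\dots,Y_r$.

(i) Put $e_t^+:=f(Y_t\vee Q)-f(Q)$ and $e_t^-:=f(Y_t\wedge Q)-f(Q)$. By (1), $e_t^++e_t^-=f(Y_t)-f(Q)\leqslant s$. For $t=r$ this sum is nonpositive, and by (2) its terms are not both zero. Hence there is a first index $t$ at which one of the terms is negative, say $e_t^+$. At all earlier indices both terms lie in $[0,s]$. The staircases $Y_0\vee Q,\dots,Y_t\vee Q$ define initial sets among the cells of the box that are not under $Q$. Apply Lemma 2.1(ii) to these sets with $H=s$.

(ii) Suppose that the walk is increasing. By (2), $f(Y_r)<f(Q)$. Let $t$ be the first index for which some staircase between $Q$ and $Y_t$ is cheaper than $Q$, and let $Z$ be a cheapest staircase between $Q$ and $Y_t$. Take the walk $Y_0\wedge Z,\dots,Y_t\wedge Z$ and delete repetitions. Its level is at most $f(Q)+s$ by Lemma 2.1(i). The choice of $Z$ gives (3b). Because $Z\not\leqslant Y_{t-1}$, the last member but one is $Y_{t-1}\wedge Z$, so the choice of $t$ gives (3a). $\square$

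An *$H$-component* is a maximal set of staircases of cost at most $H$ that are joined to each other by walks of level at most $H$. Part (i) of the lemma has the following immediate consequence.

**COROLLARY 2.1.** *Every $H$-component has a unique cheapest member. It is the only member $Q$ with $f(Q)+\beta(Q)>H$.*

## 3. Prime staircases.

A staircase is *prime* if its barrier is finite and strictly smaller than the barrier of each of its proper segments. Every staircase of finite barrier has a prime segment with the same barrier: take a shortest segment with that barrier. The primes thus account for every opportunity to lower the cost. We compare primes with the same ends in §3.1, and we count them in §3.2.

### 3.1. A structural result.

We first show that a staircase inside a block can be moved to either side of the block, as long as moving back does not undo the last flip. This takes no larger allowance than the block itself needs.

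**LEMMA 3.1.** *Let $Q_0<\dots<Q_k$ be a forward block of level at most $f(Q_0)+s$. Let $Y$ be a staircase with the same ends, and let $[i,j]$ be an interval of its positions.*

(i) *If $Q_0\leqslant Y<Q_k$, and $Y$ differs from $Q_k$ only strictly between $i$ and $j$, then $\beta(Y[i,j])\leqslant s$.*

(ii) *If $Q_0<Y\leqslant Q_{k-1}$, and $Y$ differs from $Q_0$ only strictly between $i$ and $j$, then $\beta(Y[i,j])\leqslant s$.*

PROOF. (i) The staircases $Q_t\vee Y$, for $t=0,\dots,k$, form an increasing walk from $Y$ to $Q_k$ whose flips all lie strictly between $i$ and $j$. For $t<k$, (1) and (3a) give

$$f(Q_t\vee Y)-f(Y)=f(Q_t)-f(Q_t\wedge Y)\leqslant f(Q_t)-f(Q_0)\leqslant s.$$

Moreover, $f(Q_k)<f(Y)$ by (3b) and (2).

(ii) The staircases $Q_t\wedge Y$, for $t=k-1,\dots,0$, form a decreasing walk from $Y$ to $Q_0$ whose flips all lie strictly between $i$ and $j$. Since $Q_t\vee Y\leqslant Q_{k-1}$, (1) and (3a) give

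$$f(Q_t\wedge Y)-f(Y)=f(Q_t)-f(Q_t\vee Y)\leqslant f(Q_t)-f(Q_0)\leqslant s.$$

Moreover, $f(Q_0)<f(Y)$ by (3a) and (2). $\square$

**LEMMA 3.2.** *Let $Q$ be a staircase on $[a,b]$ whose proper segments all have barrier greater than $s$. If a forward block for $Q$ of level at most $f(Q)+s$ ends in $Q'$, then $Q(r)<Q'(r)$ for all $a<r<b$. In particular, the first step of $Q$ falls and the last step rises.*

PROOF. Suppose that $Q(r)=Q'(r)$ for some $a<r<b$. By symmetry, we may assume that $Q$ and $Q'$ differ on $[a,r]$. Let $Y$ agree with $Q$ on $[a,r]$ and with $Q'$ on $[r,b]$. Lemma 3.1(i) gives $\beta(Q[a,r])\leqslant s$, a contradiction. $\square$

By Lemma 2.2(ii), every prime $M$ has a block of level $f(M)+\beta(M)$. By Lemma 3.2 and its backward version, this block is forward if the first step of $M$ falls, and backward if it rises. We call $M$ a *forward prime* or a *backward prime* accordingly.

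The next lemma is where two-dimensionality matters. A staircase that leaves a forward prime upward enters the region swept by its block. It must then either return to the lower boundary of this region or meet the upper boundary, and Lemma 3.1 covers both possibilities.

**LEMMA 3.3.** *Let $M$ be a forward prime on $[a,b]$, and let $Q$ be a staircase with the same ends. Suppose that $a<i<j-1$, that $Q$ agrees with $M$ on $[a,i]$ and at $j$, and that $Q(r)>M(r)$ for $i<r<j$. Then $Q$ has a proper segment within $[a,j]$ whose barrier is at most $\beta(M)$.*

PROOF. Let $M=M_0<\dots<M_k$ be a forward block of level $f(M)+\beta(M)$. There are two cases.

(i) $Q(r)<M_k(r)$ for all $i<r<j$. Let $Y$ agree with $Q$ on $[i,j]$ and with $M$ elsewhere. For $i<r<j$, parity gives $Y(r)\leqslant M_k(r)-2\leqslant M_{k-1}(r)$. Hence $M<Y\leqslant M_{k-1}$, and Lemma 3.1(ii) yields $\beta(Q[i,j])\leqslant\beta(M)$. This segment is proper because $i>a$.

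(ii) There is a first position $r$ with $i<r<j$ and $Q(r)\geqslant M_k(r)$. By Lemma 3.2 and the choice of $r$, $Q$ is strictly lower than $M_k$ at all positions strictly between $a$ and $r$. In particular $Q(r-1)\leqslant M_k(r-1)-2$, which forces $Q(r)=M_k(r)$. Let $Y$ agree with $Q$ on $[a,r]$ and with $M_k$ on $[r,b]$. Then $M\leqslant Y<M_k$, and Lemma 3.1(i) yields $\beta(Q[a,r])\leqslant\beta(M)$. This segment is proper because $r<b$. $\square$

**THEOREM 3.1.** *Let $M$ and $M'$ be distinct forward primes with the same ends and $\beta(M)\leqslant\beta(M')$. Then $\beta(M)<\beta(M')$. Moreover, either $M'<M$, or $M$ has two prime segments that share no step and whose barriers both lie in the interval $(\beta(M),\beta(M')]$. The same holds for backward primes, with $M'>M$ in place of $M'<M$.*

PROOF. Let $[a,b]$ be the common interval of positions. By Lemma 3.2, the two primes have the same first step and the same last step. Let $[a,i]$ be the longest initial interval on which they agree, and let $j$ be the next position at which they meet.

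Suppose that $M'$ is the higher of the two between $i$ and $j$. Then Lemma 3.3 gives a proper segment of $M'$ with barrier at most $\beta(M)\leqslant\beta(M')$, although $M'$ is prime. So $M$ is the higher one, and $M'\leqslant M$ throughout $[a,j]$.

We may therefore apply Lemma 3.3 to the prime $M'$ and the staircase $M$. It gives a proper segment of $M$ within $[a,j]$ whose barrier is at most $\beta(M')$. This segment contains a prime $A$ with the same barrier. As $M$ is prime,

$$\beta(M)<\beta(A)\leqslant\beta(M').$$

The same argument, started from the other end, gives a position $j'$ with $M'\leqslant M$ throughout $[j',b]$ and a prime segment $B$ of $M[j',b]$ with $\beta(M)<\beta(B)\leqslant\beta(M')$. Unless $M'<M$, there is a position $r$ with $M'(r)>M(r)$. Then $j<r<j'$, so $A$ and $B$ share no step. $\square$

### 3.2. Bounds.

As the barrier grows, the primes with given ends and direction thus move steadily one way. Each exception requires two primes on separate parts of the staircase, and we charge it to the smaller of the two. Let $\Pi$ denote the total number of primes.

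**THEOREM 3.2.** *For a two-dimensional order of width $\omega$ with integer costs,*

$$\Pi\leqslant\min\bigl\{(n+1)^{6\log_2\omega+8},\ (n+1)^6(W+1)\bigr\}.$$

PROOF. Group the primes by their ends and direction. There are at most $(n+1)^4$ groups, and by Theorem 3.1 the barriers within a group are distinct. Each barrier is an integer between $0$ and $\sum_z|\hat c_z|\leqslant(n^2+1)W+n^2$. This proves the second bound.

For the first bound, let $\mu(Q)$ be the largest number of pairwise incomparable *jobs* in the box of $Q$. Thus $0\leqslant\mu(Q)\leqslant\omega$. Suppose that $A$ and $B$ are segments of $Q$ that share no step, with $A$ coming first. Every cell in the box of $A$ has a smaller first coordinate and a larger second coordinate than every cell in the box of $B$. Both boxes lie in that of $Q$, so

$$\mu(A)+\mu(B)\leqslant\mu(Q).\tag{4}$$

Let $\Pi_k$ be the number of primes $M$ with $\mu(M)\leqslant k$. If $\mu(M)=0$, all cells in the box cost $1$. As $\beta(M)$ is finite, $M$ admits a downward flip. The two steps around this flip form a segment of barrier zero, which must be all of $M$. Hence $\Pi_0\leqslant n^2$.

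Now let $k\geqslant1$, and consider a group with $\mu\leqslant k$. List its members as $M^1,M^2,\dots$ in order of increasing barrier. Cut the list after $M^t$ whenever the interval $(\beta(M^t),\beta(M^{t+1})]$ contains the barrier of a prime with $\mu\leqslant\lfloor k/2\rfloor$. These intervals are disjoint, so there are at most $\Pi_{\lfloor k/2\rfloor}$ cuts.

By Theorem 3.1 and (4), each resulting piece of the list is strictly monotone in the pointwise order. It therefore has at most $n^2+1$ members. Summing over the groups, we get

$$\Pi_k+1\leqslant(n+1)^4(n^2+1)\bigl(\Pi_{\lfloor k/2\rfloor}+1\bigr)+1\leqslant(n+1)^6\bigl(\Pi_{\lfloor k/2\rfloor}+1\bigr).$$

Starting from $k=\omega$, we reach $k=0$ after $\lfloor\log_2\omega\rfloor+1$ applications of this inequality. The first bound follows. $\square$

## 4. Computing an optimal sequence.

We now find all primes, in order of increasing length, in time polynomial in $n$ and $\Pi$. We regard each prime as a rule for rewriting staircases, and we obtain new rules from overlaps of known ones. This is the completion method of Knuth and Bendix [14], and the proof of Lemma 4.3 adapts Newman's confluence argument [18].

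Fix $L\geqslant3$, and suppose that we have the list $\mathcal R$ of all primes of length less than $L$. With each $M\in\mathcal R$ we store $\beta(M)$ and a block of level $f(M)+\beta(M)$. A *move* on a staircase $Q$ replaces a segment $M\in\mathcal R$ of $Q$ by the last member of its block. The move is forward or backward as $M$ is, and its *level* is $f(Q)+\beta(M)$. A move lowers the cost, and it can be carried out by a walk of that level. A staircase is *$H$-terminal* if it admits no move of level at most $H$.

### 4.1. Descents.

Moves in opposite directions may undo parts of each other, so we need an order of application that keeps their number small. The key is that a move in one direction does not lower the barriers in the other.

**LEMMA 4.1.** *If a backward move turns $Q$ into $Q'$, then $\beta^+(Q'[i,j])\geqslant\beta^+(Q[i,j])$ for every interval $[i,j]$. The same holds for forward moves and $\beta^-$.*

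PROOF. Let $Q'=Y_0,\dots,Y_r$ be an increasing walk whose flips lie strictly between $i$ and $j$. As $Q'\leqslant Q$, the staircases $Y_t\vee Q$ form an increasing walk from $Q$ with the same property. By the backward version of (3b), $Q'$ is cheapest among the staircases between $Q'$ and $Q$. Hence

$$f(Y_t\vee Q)-f(Q)=f(Y_t)-f(Y_t\wedge Q)\leqslant f(Y_t)-f(Q')$$

for all $t$, which implies the claim. $\square$

A *pass* with threshold $s$ modifies the current staircase by performing the following steps for $\lambda=2,\dots,L-1$ in turn:

(a) As long as possible, make a move with a forward prime of length at most $\lambda$ and barrier at most $s$.

(b) As long as possible, make a move with a backward prime of length at most $\lambda$ and barrier at most $s$.

Each execution of (a) or (b) is monotone, so it makes at most $n^2$ moves. We only use $L\leqslant2n+1$, so a pass makes at most $4n^3$ moves. The *descent* from $Q$ consists of one pass for each barrier value in $\mathcal R$, in increasing order of these values. It makes at most $4n^3\Pi$ moves.

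**LEMMA 4.2.** (i) *After a pass with threshold $s$, every segment of length less than $L$ has barrier greater than $s$.*

(ii) *For every $H\geqslant f(Q)$, some initial part of the descent from $Q$ uses only moves of level at most $H$ and ends in an $H$-terminal staircase.*

PROOF. (i) We show by induction that, after iteration $\lambda$, all segments of length at most $\lambda$ have barrier greater than $s$. Segments of length at most one have infinite barrier, which starts the induction.

By Lemma 4.1, segments of length less than $\lambda$ keep $\beta^->s$ during step (a). Suppose that some segment of length at most $\lambda$ has $\beta^+\leqslant s$ after this step, and let $Y$ be a shortest one. All proper segments of $Y$ have barrier greater than $s$, so $Y$ is prime. By Lemmas 2.2(ii) and 3.2, its first step falls. Thus $Y$ is a forward prime with barrier at most $s$, and step (a) could not have stopped.

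Hence all segments of length at most $\lambda$ have $\beta^+>s$ after step (a). By Lemma 4.1, this remains true during step (b). After that step, a shortest segment of length at most $\lambda$ with $\beta^-\leqslant s$ would likewise be a backward prime with barrier at most $s$, so none exists.

(ii) Consider the first pass that starts at a staircase $Y$ with a threshold $s>H-f(Y)$. Because moves lower the cost, all moves in earlier passes had level at most $H$. By (i), applied to the preceding pass if there is one, $Y$ contains no member of $\mathcal R$ with barrier less than $s$. So $Y$ is $H$-terminal. If no such pass exists, then all moves have level at most $H$, and the final staircase contains no member of $\mathcal R$. $\square$

### 4.2. Generating the primes.

An *overlap* is a staircase $K$ of length $L$ together with two segments from $\mathcal R$ that share a step and jointly cover $K$. There are at most $\Pi^2$ overlaps. For each of them, we apply its two moves to $K$ separately and compute the descent from each of the two results.

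Let $\Gamma$ be the undirected graph whose nodes are all staircases met in this way and whose edges are the moves made. Each edge is labeled with the level of its move. Let $\Gamma_H$ be the subgraph formed by the edges with label at most $H$. The graph $\Gamma$ has size $O(n^3\Pi^3)$ and does not depend on $H$.

**LEMMA 4.3.** *Any two distinct $H$-terminal staircases of length $L$ in the same $H$-component are joined by a path in $\Gamma_H$.*

PROOF. In this proof, all moves have level at most $H$. Such moves stay in the component, and every maximal sequence of them ends in an $H$-terminal staircase.

Fix an $H$-terminal member $M$ of the component. Color an $H$-terminal member red if it equals $M$ or is joined to $M$ in $\Gamma_H$, and blue otherwise. Suppose that a blue member exists. Call a member of the component *mixed* if sequences of moves lead from it to both colors.

Some member is mixed. Otherwise, each member leads to exactly one color. If two members differ by a flip, then the costlier one can be turned into the other by a move with a prime of length two and barrier zero, so they lead to the same color. As the component is connected by flips, only one color would occur.

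Let $K$ be a cheapest mixed member. No move from $K$ ends in a mixed member. So $K$ has two moves, using primes $A_1$ and $A_2$, whose results $K_1$ and $K_2$ lead only to red and only to blue, respectively. In particular, no staircase can be reached by moves from both $K_1$ and $K_2$. There are three cases.

(i) *$A_1$ and $A_2$ share no step.* Each move can still be made after the other, and its level is then lower. Both orders give the same staircase, a contradiction.

(ii) *$A_1$ and $A_2$ share a step, and their union is a proper segment $K[i,j]$.* Put $H':=H-f(K)+f(K[i,j])$. The staircases $K_1[i,j]$ and $K_2[i,j]$ lie in the same $H'$-component. By Corollary 2.1, each member $Y$ of that component other than the cheapest has a prime segment with barrier at most $H'-f(Y)$. This prime belongs to $\mathcal R$, because $j-i<L$. Hence moves of level at most $H'$ lead from both segments to the cheapest member. Applied to $K_1$ and $K_2$, these moves have level at most $H$ and produce the same staircase, again a contradiction.

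(iii) *$A_1$ and $A_2$ share a step and cover $K$.* This is an overlap, so $\Gamma_H$ joins $K$ to $K_1$ and $K_2$. By Lemma 4.2(ii), it also joins $K_1$ to a red staircase and $K_2$ to a blue one. This contradicts the definition of the colors. $\square$

We can now prove our main result.

**THEOREM 4.1.** *The maximum cumulative cost problem with integer costs and two-dimensional precedence constraints of width $\omega$ can be solved with $n^{O(1+\log\omega)}$ arithmetic operations on numbers of polynomial size. The running time of the same algorithm is also polynomial in $n$ and $W=\sum_j|c_j|$.*

PROOF. The primes of length two are found directly. For each cell, the costlier of the two staircases around it is prime with barrier zero, and its block is a single flip.

Let $3\leqslant L\leqslant2n$, suppose that $\mathcal R$ is known, and construct $\Gamma$. For each node $Q$, compute the least $s\geqslant0$ such that $\Gamma_{f(Q)+s}$ joins $Q$ to a cheaper node. Call this value $\gamma(Q)$, with $\gamma(Q)=\infty$ if no such $s$ exists. Computing it is a bottleneck path problem. Every path in $\Gamma_H$ expands into a walk of level at most $H$, so Lemma 2.2(i) gives $\gamma(Q)\geqslant\beta(Q)$.

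Let $M$ be a prime of length $L$, and put $H:=f(M)+\beta(M)$. Then $M$ is $H$-terminal, because its proper segments have larger barriers. The cheapest member of its $H$-component is cheaper than $M$ and is $H$-terminal as well. By Lemma 4.3, $M$ is a node of $\Gamma$ and $\gamma(M)=\beta(M)$.

We accept a node $Q$ if $\gamma(Q)$ is finite and smaller than the barrier of every member of $\mathcal R$ that is a segment of $Q$. We have just seen that every prime of length $L$ is accepted. Conversely, let $Q$ be accepted. Each proper segment of $Q$ with finite barrier contains a member of $\mathcal R$ with the same barrier, and this barrier exceeds $\gamma(Q)\geqslant\beta(Q)$. Hence $Q$ is prime, and so $\beta(Q)=\gamma(Q)$. To obtain its block, we expand the bottleneck path into a walk and apply both parts of Lemma 2.2. This completes the list of primes of length $L$.

Once all primes are known, we set $L=2n+1$ and compute the descents from $Q_\bot$ and $Q_\top$. Let $H^*$ be the optimal peak for $\hat c$. The staircases $Q_\bot$ and $Q_\top$ lie in one $H^*$-component. As $\mathcal R$ now contains every prime, Corollary 2.1 shows that this component has only one $H^*$-terminal member. By Lemma 4.2(ii), both descents reach it by moves of level at most $H^*$.

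A bottleneck path in the union of the two descents therefore expands into a walk of level at most $H^*$ from $Q_\bot$ to $Q_\top$. Lemma 2.1(ii) turns this walk into a feasible sequence of all cells with peak at most $H^*$. Its restriction to the jobs is optimal.

The number of operations is polynomial in $n$ and $\Pi$. Outside the minimum cut computations, every cost, barrier, and level is a signed sum of a bounded number of values $\hat c(S)$. Theorem 3.2 now gives both bounds. $\square$

## 5. Flow shops, planar digraphs, and dimension three.

### 5.1. The two-machine flow shop.

In the flow shop, job $j$ needs time $p_j$ on the first machine and then time $q_j$ on the second, where $p_j$ and $q_j$ are nonnegative integers. If the jobs are numbered in the order of processing, the makespan is

$$\max_{1\leqslant k\leqslant n}\Bigl(\sum_{j\leqslant k}p_j+\sum_{j\geqslant k}q_j\Bigr)=\sum_{j\in N}q_j+\max_{1\leqslant k\leqslant n}\Bigl(\sum_{j\leqslant k}p_j-\sum_{j<k}q_j\Bigr).\tag{5}$$

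This formula underlies the well-known equivalence with cumulative cost. We need only check that the reduction preserves dimension two.

**COROLLARY 5.1.** *Suppose that the common job sequence of a two-machine flow shop must respect a two-dimensional order of width $\omega$. A sequence of minimum makespan can be found with $n^{O(1+\log\omega)}$ arithmetic operations, and also in pseudopolynomial time. Moreover, the problem has a fully polynomial-time approximation scheme.*

PROOF. In both linear orders that define $P$, replace job $j$ by two consecutive jobs $j^+,j^-$ with costs $p_j$ and $-q_j$. The new order is two-dimensional and has width $\omega$. A flow shop sequence gives a sequence of the new jobs whose peak is the last maximum in (5).

Conversely, take any feasible sequence of the new jobs, and number the original jobs in the order in which the jobs $j^-$ appear. This numbering respects $P$. The prefix that ends just before $k^-$ contains $j^-$ exactly for $j<k$, and it contains $j^+$ for all $j\leqslant k$. Its cost is therefore at least $\sum_{j\leqslant k}p_j-\sum_{j<k}q_j$. So a sequence of smallest peak yields one of smallest makespan, and Theorem 4.1 applies.

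For the approximation scheme, let $T>0$ be the largest processing time, which is a lower bound on the optimum. Round all processing times down to multiples of $\varepsilon T/(n+1)$. By (5), the makespan of any sequence decreases by at most $\varepsilon T$. After rescaling, the rounded instance has $W=O(n^2/\varepsilon)$, and we solve it exactly. $\square$

### 5.2. Planar $st$-graphs.

A *planar $st$-graph* is an acyclic digraph with one source and one sink that can be drawn in the plane with both on the outer face. Its reachability order is two-dimensional (Kameda [12]). Given nonnegative integer arc weights, the *directed cutwidth* is the minimum, over all topological orders, of the largest total weight of the arcs that leave a prefix.

**COROLLARY 5.2.** *The directed cutwidth of a planar $st$-graph with $n$ nodes can be computed with $n^{O(\log n)}$ arithmetic operations. It can be computed in polynomial time if the arc weights are polynomially bounded, and in particular for unit weights.*

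PROOF. Let the cost of a node be its outgoing weight minus its incoming weight. No arc enters an initial set, so the cost of an initial set is the weight of the arcs that leave it. Apply Theorem 4.1. $\square$

Biedl et al. [3] consider the problem of sweeping an arrangement of $x$-monotone pseudolines with a shortest rope. They express it as directed cutwidth in the dual graph of the arrangement. This dual is a planar $st$-graph, so their problem can be solved in polynomial time.

### 5.3. Three-dimensional precedence constraints.

Finally, we show that the pseudopolynomial bound does not extend to dimension three unless P = NP.

**THEOREM 5.1.** *The maximum cumulative cost problem and the flow shop problem of §5.1 are strongly NP-hard for partial orders of dimension at most three, even if an embedding into the componentwise order of $\mathbb Z^3$ is given.*

PROOF. We reduce from the independent set problem [9]. Consider a graph with vertices $1,\dots,\nu$ and edges $e_1,\dots,e_m$, where $m\geqslant1$, and a target $k$ with $1\leqslant k\leqslant\nu$. For each vertex $i$ and $1\leqslant t\leqslant m$, put

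$$d_i(t):=m-t+|\{i\}\cap e_t|,\qquad D(t):=(m-t)k+1.$$

Also put $d_i(m+1):=-1$, $D(m+1):=-k$, and $U:=\nu m$. Each $d_i$ is nonincreasing with values in $[-1,m]$, and $D(t)\leqslant U$ for all $t$. Consider the following conditions on a vertex set $S$:

$$\sum_{i\in S}d_i(t)\leqslant D(t)\quad\text{for } t=1,\dots,m+1.\tag{6}$$

Every independent set of size $k$ satisfies (6). Conversely, if $S$ satisfies (6), the last condition gives $|S|\geqslant k$, and the others then give $|S\cap e_t|\leqslant1$ for every edge.

The jobs form $\nu+1$ chains, whose costs we specify through their partial sums.

- The main chain is $u_1,\dots,u_{2m+2}$. Its partial sum is $4U-D(t)$ after $u_{2t-1}$, is $3U$ after $u_{2t}$ for $t\leqslant m$, and is $0$ after $u_{2m+2}$.
- Vertex $i$ has a chain $v_{i,0},\dots,v_{i,m+1}$. Its partial sum is $3U$ after $v_{i,0}$, and is $d_i(t)$ after $v_{i,t}$ for $t\geqslant1$.

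We place $u_r$ at $(0,0,r)$ and $v_{i,t}$ at $(i,\nu+1-i,2t-2)$. The only relations between different chains are that $u_r$ precedes $v_{i,t}$ for $r\leqslant2t-2$. We claim that a sequence of peak at most $4U$ exists if and only if some set $S$ satisfies (6).

Given such a set, first process $v_{i,0},v_{i,1}$ for each $i\in S$ in turn. Then, for $t=1,\dots,m+1$, process $u_{2t-1}$ and $u_{2t}$, followed by the jobs $v_{i,t+1}$ with $i\in S$ if $t\leqslant m$. Finish with the remaining chains, one at a time. The cumulative cost after $u_{2t-1}$ is at most $4U$ by (6). At all other times it is at most $3U+\nu m=4U$.

Conversely, consider a sequence of peak at most $4U$. In every prefix that contains $u_1$ but not $u_{2m+2}$, the main chain contributes at least $3U$. No vertex chain can stand at $v_{i,0}$ in such a prefix, because the cost would then be at least $6U-\nu>4U$. The set $S$ of vertices whose chains have been started is therefore the same in all these prefixes. Immediately after $u_{2t-1}$, the chain of a vertex $i\in S$ stands at one of $v_{i,1},\dots,v_{i,t}$, so it contributes at least $d_i(t)$. Hence $S$ satisfies (6).

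All costs are polynomially bounded, which proves the statement for cumulative cost. For the flow shop, keep the same order and put $p_j:=\max\{c_j,0\}$ and $q_j:=\max\{-c_j,0\}$. By (5), the makespan of every sequence equals its peak plus $\sum_jq_j$. $\square$
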